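# Minimax-Optimal Spectral Feature Forecasting for Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature forecasting accelerates diffusion sampling by running the network at a few timesteps and predicting its features at the others. The Spectrum method of Han et al. predicts by Chebyshev ridge regression and has an error bound for features that are analytic in a Bernstein ellipse $E_\rho$. That bound depends on the smallest singular value of the cached design. We show that at speedups of at least $\sqrt\rho$ it cannot tend to zero, whatever the schedule and hyperparameters. We replace it with an optimal bound. With a graded penalty and a precomputed schedule, $K$ evaluations and a fixed noise amplification $\kappa\ge1$ give relative error
$$O\Big(\sqrt K\,\exp\big(-\sqrt{K\log\rho\,\log(1+\kappa^2)}\big)\Big)$$
at every skipped step, for any number of solver steps. In continuous time, no deterministic causal forecaster improves on this by more than a constant factor, even if it is nonlinear and adaptive. We also determine the limiting distribution of all optimal schedules and the exact exponential rate for noiseless data. Finally, we show that our exponent is preserved when forecasts are fed back into the sampler.

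## 1. Introduction

A diffusion sampler calls a large network once per solver step. Caching methods skip most of these calls and extrapolate the missing features from earlier ones. Han et al. [1] proposed to fit each feature channel globally with Chebyshev polynomials. Their main result, Theorem 3.3 of [1], is an error bound in which the length of the skip does not appear explicitly.

The skip length still enters through the design matrix. A sampler is *causal*: it can only use evaluations from the past. Early in the trajectory these occupy a short interval, so the design is almost singular. This leaves open how small an error can be guaranteed at all skipped steps with $K$ evaluations.

We answer this question by tracking a determinant instead of a smallest singular value. If a value could have been predicted with noise amplification $\kappa$, evaluating it multiplies the determinant of the regularized design by at most $1+\kappa^2$. Relative accuracy $\delta$ requires a log-determinant of about $\log^2(1/\delta)/\log\rho$. Balancing these two quantities gives the optimal rate.

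Our contributions are as follows. **1.** We prove an explicit error bound for a graded version of Spectrum that involves no singular value and does not depend on the number of solver steps. **2.** We prove a lower bound over all schedules and forecasters. For fixed $\kappa$ it matches both the constant in the exponent and the prefactor $\sqrt K$. **3.** We show that all asymptotically optimal schedules share one limiting distribution. **4.** We find the optimal exponent when no stability is required, and we bound the error of the final sample.

## 2. Related Work

**Feature forecasting.** Spectrum [1] is our starting point. RACER [2] shrinks its forecasts toward the last computed feature and bounds the result in terms of the base forecast error. CH-Cache [3] analyzes a mixture of Chebyshev and Hermite forecasts. Gaussian models have been used to correct cached features [4] and to select evaluation steps by posterior variance [5]. To our knowledge, none of these works gives a minimax rate in the number of evaluations.

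**Recovery of analytic functions.** For prescribed nodes, optimal pointwise recovery is classical. It was studied by Osipenko for bounded functions [6], and by Maergoiz and Fedotov in reproducing kernel spaces [7]. Demanet and Townsend [8] show that least squares on equispaced nodes is nearly minimax for extrapolation in an oversampled regime. Platte, Trefethen and Kuijlaars [9] prove that stable approximation from *equispaced* nodes is at best root-exponential; see also [10]. Their barrier disappears for Chebyshev nodes. Ours is caused by causality, holds for *every* choice of nodes, and is sharp up to a constant factor in the error.

**Selective sampling.** Querying when the ridge leverage exceeds a threshold is a known rule [11, 12], and counting such queries by a log-determinant is standard [12, 13]. Our upper bound uses both ideas. The order $\log^2(1/\delta)$ is familiar from the metric entropy of analytic classes [14]. The main new step is the converse, which shows that this rule is minimax optimal for causal forecasting.

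## 3. Method

### 3.1. Causal Feature Forecasting

**Features.** As in [1], we map diffusion time $t\in[0,1]$ to $\tau=2t-1$ and treat one channel at a time. Let $E_\rho$ be the open region bounded by the ellipse with foci $\pm1$ and semiaxis sum $\rho>1$. Let $\mathcal F$ be the space of bounded analytic functions on $E_\rho$ that are real on the real axis. The channel $f\in\mathcal F$ satisfies $\|f\|_{E_\rho}\le B$.

We write $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$. The Chebyshev truncation $p_M$ of $f$ satisfies
$$\varepsilon_M:=\|f-p_M\|_\infty\le\frac{2B\rho^{-M}}{\rho-1},\qquad \varepsilon_\infty:=0 .$$

**Forecasters.** The solver visits $\mathbb T_N=\{-1+2j/N:0\le j<N\}$ in increasing order. We also allow continuous time, $\mathbb T_\infty=[-1,1]$. A *forecaster with budget $K$* is a deterministic rule that evaluates at no more than $K$ times $\tau_1<\tau_2<\cdots$ in $\mathbb T_N$ and receives $y_k=f(\tau_k)+e_k$. At every other time it outputs a forecast $\hat f(\tau)$. Both the evaluation times and the forecasts may depend arbitrarily on the values already received.

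The perturbations $e_k$ model rounding and the drift of the accelerated trajectory. The setting of [1] is $e=0$. We call a forecaster *$(\delta,\kappa)$-accurate* if
$$|\hat f(\tau)-f(\tau)|^2\le\delta^2B^2+\kappa^2\sum_{\tau_k<\tau}e_k^2 \tag{1}$$
for every such $f$, every real sequence $e$ and every skipped $\tau$. Let $\delta^*_{K,N}(\kappa)$ be the infimum of the achievable $\delta>0$. Throughout,
$$\kappa\ge1,\qquad\beta=\log\rho,\qquad\gamma=\log(1+\kappa^2).$$

### 3.2. From Singular Values to Leverage

**Limits of the existing bound.** Suppose that $n$ exact values are cached. Let $\Phi=[T_m(\tau_k)]$ be the design matrix of degree $M$, and let $\sigma_{\min}^2$ be the least eigenvalue of $\Phi^\top\Phi$. Theorem 3.3 of [1] bounds the error of Spectrum with ridge parameter $\lambda$ by
$$\varepsilon_M\Big(1+\frac{(M+1)n}{\sigma_{\min}^2+\lambda}\Big)+\frac{\lambda\sqrt{M+1}}{\sigma_{\min}^2+\lambda}\cdot\frac{2B}{\sqrt{1-\rho^{-2}}}. \tag{2}$$

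**Proposition 3.1 (Saturation).** *Let $\sqrt\rho\,K\le N<\infty$. For every schedule with budget $K$, every finite $M$ and every $\lambda>0$, there is an admissible $f$ for which (2) is at least $B/(2\rho)$ at the first skipped step.*

The singular value measures the worst direction in coefficient space, while a forecast involves only one direction. The leverage, defined next, measures the uncertainty in that direction.

### 3.3. Graded Spectral Forecasting

**Graded fitting.** For a degree $M\le\infty$, put $\psi(\tau)=(\rho^{-m}T_m(\tau))_{m=0}^M$. After $k$ evaluations, define
$$A_k=\lambda I+\sum_{j\le k}\psi(\tau_j)\psi(\tau_j)^\top,\qquad \hat f(\tau)=\psi(\tau)^\top A_k^{-1}\sum_{j\le k}\psi(\tau_j)y_j. \tag{3}$$
This is the fit of [1] with the penalty $\lambda\sum c_m^2$ on the Chebyshev coefficients replaced by $\lambda\sum\rho^{2m}c_m^2$. The *leverage* at $\tau$ is
$$\ell_k(\tau)=\psi(\tau)^\top A_k^{-1}\psi(\tau).$$

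> **Algorithm 1 (Graded Spectrum).** Start with $k=0$ and pass through $\mathbb T_N$ in increasing order.
> 1. If $\ell_k(\tau)\ge\kappa^2$, evaluate the network, set $\tau_{k+1}=\tau$, and increase $k$ by one.
> 2. Otherwise, output the forecast (3).

An evaluation changes the leverage at that time from $\ell$ to $\ell/(1+\ell)<1$. Since $\ell_k$ is continuous, the rule is also well defined for $N=\infty$.

**Complexity.** The schedule and the weights of the $y_j$ in (3) do not depend on the data, so they can be precomputed. For $M=\infty$ they are obtained from the finite Gram matrix $G=[\psi(\tau_j)^\top\psi(\tau_k)]$. A forecast of $F$ channels then costs $O(KF)$ operations.

### 3.4. Analysis and Extensions

**Error analysis.** The following result replaces (2). All proofs are in Appendix A.

**Theorem 3.2 (Error bound of Graded Spectrum).** *Let $\beta\gamma K\ge1$, and set*
$$\lambda=\rho K\,e^{-2\sqrt{\beta\gamma K-1}},\qquad \delta_K=2\kappa\sqrt{\rho K}\,e^{-\sqrt{\beta\gamma K-1}}.$$
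*For all $N\le\infty$ and $M\le\infty$, Algorithm 1 makes fewer than $K$ evaluations, and at every skipped $\tau$,*
$$|\hat f(\tau)-f(\tau)|\le\Big(\delta_K^2B^2+\kappa^2\sum_{\tau_k<\tau}e_k^2\Big)^{1/2}+(1+\kappa\sqrt K)\,\varepsilon_M .$$

For $M=\infty$ the algorithm is therefore $(\delta_K,\kappa)$-accurate. The finite degree $M=\lceil\sqrt{\gamma K/\beta}\,\rceil$ already makes the last term $O_\rho(\delta_KB)$.

**Theorem 3.3 (Minimax error).** *There are constants $c,C>0$, depending only on $\rho$, such that for all $K\ge1$ and $\kappa\ge1$,*
$$c\,\sqrt{\gamma K}\,e^{-\sqrt{\beta\gamma K}}\;\le\;\delta^*_{K,\infty}(\kappa)\;\le\;C\,\kappa\sqrt K\,e^{-\sqrt{\beta\gamma K}} .$$

For fixed $\kappa$, this determines the minimax error up to a constant factor. If $\kappa$ grows with $K$, it still gives $\log(1/\delta^*_{K,\infty})\sim\sqrt{\beta\gamma K}$ whenever $\log\kappa=o(K)$.

**Optimal scheduling.** For $-1<\zeta\le1$, the domain $E_\rho\setminus[-1,\zeta]$ is conformally equivalent to an annulus $1<|z|<e^{\beta(\zeta)}$. Its modulus satisfies $\beta(1)=\beta$, and $\beta(\zeta)=\log\frac1{1+\zeta}+O(1)$ as $\zeta\to-1$.

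**Theorem 3.4 (Finite grids and the optimal schedule).** *Fix $\rho$ and $\kappa$. Let $K\to\infty$ and $N/K\to\infty$, with $N=\infty$ allowed. Then*
$$\log\big(1/\delta^*_{K,N}(\kappa)\big)\sim\sqrt{\beta\gamma K}.$$
*Moreover, every sequence of $(\delta,\kappa)$-accurate forecasters with budget $K$ and $\log(1/\delta)\sim\sqrt{\beta\gamma K}$ satisfies*
$$\frac{\#\{k:\tau_k\le\zeta\}}{K}\longrightarrow\frac{\beta}{\beta(\zeta)}\qquad(-1<\zeta\le1).$$
*For an adaptive forecaster, the $\tau_k$ here are the times it chooses when all received values are zero.*

Han et al. observed empirically that early evaluations are especially valuable. Theorem 3.4 shows that an optimal schedule spends a share of about $\log\rho/\log(1/t)$ of its budget before a small diffusion time $t$. The uniform schedule has share $t$, and the quadratic schedule of [1] has share $\sqrt t$. Neither attains the optimal exponent.

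**Exact data.** Let $\delta^0_K$ be the infimum of those $\delta$ for which some forecaster with budget $K$ on $\mathbb T_\infty$ has error at most $\delta B$ when $e=0$. No stability is required here.

Let $\varphi$ map $E_\rho$ conformally onto the unit disc with $\varphi(0)=0$ and $\varphi'(0)>0$, and put $\Lambda=2\operatorname{artanh}\varphi(1)$. Let $W$ be the continuous increasing function with $W(0)=0$ and
$$\int_0^\infty e^{-ps}\,dW(s)=\Big[\tfrac{\Gamma'}{\Gamma}\big(\tfrac12+\tfrac p4\big)-\tfrac{\Gamma'}{\Gamma}\big(\tfrac12\big)\Big]^{-1},\qquad p>0. \tag{4}$$

**Theorem 3.5 (Optimal noiseless exponent).** *For all $K\ge1$,*
$$e^{-K/W(\Lambda)}\le\delta_K^0\le C_\rho\,K\,e^{-K/W(\Lambda)} .$$
*The upper bound is attained by (3) with $M=\infty$ and $\lambda\downarrow0$, on an explicit schedule.*

By Theorem 3.3, such geometric convergence forces exponentially large noise amplification.

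**Error of the final sample.** Consider the Euler sampler
$$x_{j+1}=x_j+N^{-1}v_j\big(x_j,h_j(x_j)\big),\qquad0\le j<N,$$
where $h_j$ computes the features. In Euclidean norms, assume that each $h_j$ is $L$-Lipschitz, with $L>0$, and that
$$\|v_j(x,h)-v_j(x',h')\|\le L\|x-x'\|+\|h-h'\|.$$
The accelerated sampler $\hat x_j$ starts at $x_0$. It computes and caches $h_j(\hat x_j)$ at the evaluation steps of Algorithm 1, and uses the forecast at all other steps.

**Theorem 3.6 (End-to-end bound).** *Suppose that channel $i$ of $h_j(x_j)$ equals $f_i(-1+2j/N)$, where $f_i\in\mathcal F$ and $\sum_i\|f_i\|_{E_\rho}^2\le B^2$. With $M=\infty$ and the parameters of Theorem 3.2,*
$$\|\hat x_N-x_N\|\le\delta_KB\,\exp\Big(2L+\tfrac32(\kappa^2L^2K)^{1/3}\Big).$$

Analyticity is needed only along the reference trajectory. For fixed $\kappa$ and $L$, feedback changes the exponent $\sqrt{\beta\gamma K}$ by only $O(K^{1/3})$.

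## 4. Conclusion

We determined, up to a constant factor, the best uniform error of stable causal forecasting of analytic features. A graded penalty and a leverage threshold attain it. The bound is also informative at small budgets. For $\rho=4$, $K=14$, $N=50$ and exact data, (2) is at least $B/8$ in the worst case. Theorem 3.2 with $\kappa=10$ and $M=\infty$ gives less than $0.013B$.

The results are theoretical: they assume a known ellipse of analyticity, and we report no experiments. Our upper bound holds on every grid, but the matching lower bound needs $N/K\to\infty$. The sharp exponents at a fixed speedup, and for $\log\kappa$ proportional to $K$, remain open.

## A. Proofs

### A.1. Auxiliary Lemmas

For $r>1$, let $H_r$ be the Hilbert space of real series $g=\sum c_mT_m$ with $|g|_r^2=\sum r^{2m}c_m^2<\infty$. Parametrize $\partial E_r$ by $(re^{i\theta}+r^{-1}e^{-i\theta})/2$. For $g$ analytic near $\overline{E_r}$, Parseval's identity gives
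$$\frac1{2\pi}\int_0^{2\pi}|g|^2\,d\theta=c_0^2+\frac14\sum_{m\ge1}(r^{2m}+r^{-2m})c_m^2. \tag{5}$$
Consequently,
$$|g|_r\le2\|g\|_{E_r},\qquad\|g\|_{E_{r'}}\le C_{r,r'}|g|_r\quad(1<r'<r). \tag{6}$$
The first inequality follows from (5) on ellipses increasing to $E_r$, and the second from Cauchy–Schwarz. For $M=\infty$, Cauchy–Schwarz also gives
$$\ell_k(\tau)=\sup\Big\{g(\tau)^2:\ \lambda|g|_\rho^2+\sum_{j\le k}g(\tau_j)^2\le1\Big\}. \tag{7}$$

**Lemma A.1.** *For $\tau_1,\dots,\tau_n\in[-1,1]$ and $\lambda>0$, let $\mathcal I=\log\det(I+G/\lambda)$.*

*(a) $\mathcal I=\sum_{k=1}^n\log(1+\ell_{k-1}(\tau_k))$.*

*(b) $\mathcal I\le\big[(\log^+(\rho n/\lambda))^2+\pi^2/3\big]/(4\beta)$.*

*(c) Let $M=\infty$. Suppose that for each $m<D$, every $p=T_m+(\text{lower degree})$ satisfies $\sum_kp(\tau_k)^2\ge\omega_m>0$. Then $\mathcal I\ge\sum_{m<D}\log(\omega_m\rho^{-2m}/\lambda)$.*

*Proof.* For (a) and (b), it suffices to treat finite $M$ and pass to the limit. Then $\mathcal I=\log\det(A_n/\lambda)$, and (a) follows from the determinant formula for a rank-one update.

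Hadamard's inequality gives $\mathcal I\le\sum_{m\ge0}\log(1+ne^{-2\beta m}/\lambda)$. The summand is convex in $m$, so the sum is at most the integral over $m\ge-1/2$. This integral equals
$$\frac1{2\beta}\int_{-\infty}^{\log(\rho n/\lambda)}\log(1+e^y)\,dy .$$
Write $\log(1+e^y)=y_++\log(1+e^{-|y|})$. The last term has integral $\pi^2/6$ over $\mathbb R$, which proves (b).

For (c), discard the coordinates $m\ge D$ of $\psi$, which decreases $G$. With $\Phi=[T_m(\tau_k)]_{k\le n,\,m<D}$, we get
$$e^{\mathcal I}\ge\det(\Phi^\top\Phi)\prod_{m<D}\rho^{-2m}\lambda^{-1}.$$
The Gram determinant is the product of the squared distances of the columns from the span of their predecessors. These squared distances are at least $\omega_m$. ∎

The next lemma lets us pass from bounded functions to $H_\rho$ without changing $\kappa$, which is necessary for a sharp exponent. Division by an outer function is classical. Causality allows us to correct the resulting distortion with an exponential factor.

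**Lemma A.2.** *There is $C_0=C_0(\rho)$ with the following property. For every real polynomial $p$ and every $\tau\in[-1,1]$, some $f\in\mathcal F$ satisfies*
$$\|f\|_{E_\rho}\le C_0|p|_\rho,\qquad f(\tau)=p(\tau),\qquad|f|\le|p|\ \text{ on }[-1,\tau].$$

*Proof.* Normalize $|p|_\rho=1$. Let $u\ge0$ be harmonic in $E_\rho$ with boundary values $\log^+|p|$. By the maximum principle, $|p|\le e^u$.

The ellipse is smooth, so harmonic measure at $0$ has bounded density with respect to $d\theta$. Since $\log^+|p|\le|p|^2$, identity (5) bounds $u(0)$ in terms of $\rho$. Harnack's inequality and interior gradient estimates then give $u\le C_1$ and $|\nabla u|\le C_1$ on $[-1,1]$, with $C_1=C_1(\rho)$.

By symmetry, $u=\operatorname{Re}\Theta$ for an analytic function $\Theta$ that is real on the real axis. Set
$$f(z)=p(z)\exp\big(\Theta(\tau)-\Theta(z)+C_1(z-\tau)\big).$$
The exponent vanishes at $\tau$ and is nonpositive on $[-1,\tau]$. Since $|z-\tau|\le2\rho$ on $E_\rho$, we have $|f|\le e^{C_1(1+2\rho)}$ there. ∎

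**Lemma A.3.** *Let a forecaster be $(\delta,\kappa)$-accurate, and let $\tau_1<\dots<\tau_n$ be its evaluation times when all received values are zero. Then, for every $f\in\mathcal F$ and every skipped $\tau$,*
$$f(\tau)^2\le\delta^2\|f\|_{E_\rho}^2+\kappa^2\sum_{\tau_k<\tau}f(\tau_k)^2. \tag{8}$$
*Moreover, for $M=\infty$ and $\lambda=C_0^2\delta^2/\kappa^2$, the leverage of each skipped time with respect to the earlier evaluations is at most $\kappa^2$.*

*Proof.* By homogeneity, assume $\|f\|_{E_\rho}=B$. The channels $\pm f$ with perturbations $e_k=\mp f(\tau_k)$ both produce zero data, and hence the same forecast. One of the two errors is at least $|f(\tau)|$, so (1) gives (8).

Applying (8) to the function from Lemma A.2 gives
$$p(\tau)^2\le\kappa^2\Big(\lambda|p|_\rho^2+\sum_{\tau_k<\tau}p(\tau_k)^2\Big)$$
for every polynomial $p$. Polynomials are dense in $H_\rho$, so (7) completes the proof. ∎

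### A.2. Proof of Proposition 3.1

Take $f=B\rho^{-M-1}T_{M+1}$. Then $\|f\|_{E_\rho}\le B$ and $\varepsilon_M=B\rho^{-M-1}$.

At the first skipped step, the $n$ cached times lie in $[-1,-1+2K/N]$. The degree-$M$ Chebyshev polynomial rescaled to this interval is bounded by one there, and its $T_M$-coefficient is $(N/K)^M\ge\rho^{M/2}$. Hence $\sigma_{\min}^2\le n\rho^{-M}$.

If $\lambda\ge\sigma_{\min}^2$, the second term of (2) is at least $B$. Otherwise, the first term is at least $\varepsilon_Mn/(2\sigma_{\min}^2)\ge B/(2\rho)$. ∎

### A.3. Proof of Theorem 3.2

Suppose that $K$ evaluations occur. Each has leverage at least $\kappa^2$, so parts (a) and (b) of Lemma A.1 give
$$\gamma K\le\frac{4(\beta\gamma K-1)+\pi^2/3}{4\beta}<\gamma K,$$
a contradiction.

Now let $\tau$ be skipped after $k$ evaluations. Write $p_M=\psi^\top\theta$, where $\|\theta\|_2\le2B$ by (6). Put $r_j=f(\tau_j)-p_M(\tau_j)$, and let $e,r\in\mathbb R^k$ collect the first $k$ perturbations and residuals. Define
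$$Z=\big[\psi(\tau_1),\dots,\psi(\tau_k),\,-\sqrt\lambda\,I\big].$$
Then $ZZ^\top=A_k$, and (3) gives
$$\hat f(\tau)-p_M(\tau)=\psi(\tau)^\top A_k^{-1}Z\begin{pmatrix}e+r\\ \sqrt\lambda\,\theta\end{pmatrix}.$$
The row vector $\psi(\tau)^\top A_k^{-1}Z$ has squared norm $\ell_k(\tau)<\kappa^2$. Therefore
$$|\hat f(\tau)-p_M(\tau)|\le\kappa\big(4\lambda B^2+\|e\|_2^2\big)^{1/2}+\kappa\sqrt K\,\varepsilon_M .$$
Since $4\kappa^2\lambda=\delta_K^2$ and $|f(\tau)-p_M(\tau)|\le\varepsilon_M$, the claim follows. ∎

### A.4. Proof of Theorem 3.3

If $\beta\gamma K\ge1$, the upper bound follows from Theorem 3.2 with $C=2e\sqrt\rho$. Otherwise the zero forecast suffices.

For the lower bound, take a $(\delta,\kappa)$-accurate forecaster and put $a=\log(1/\delta)$. Use the nodes and the value of $\lambda$ from Lemma A.3. In this proof all constants depend only on $\rho$. Assume first that $a$ exceeds a sufficiently large constant $a_0$.

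**Step 1: an upper bound on the determinant.** For $k\ge2$, letting $\tau\uparrow\tau_k$ in Lemma A.3 gives $\ell_{k-1}(\tau_k)\le\kappa^2$. For the first node,
$$\ell_0(\tau_1)\le\frac1{\lambda(1-\rho^{-2})}=O(\kappa^2e^{2a}).$$
Lemma A.1(a) therefore gives
$$\mathcal I\le\gamma K+2a+O(1). \tag{9}$$

**Step 2: a sampling inequality.** Expand a polynomial of degree $m$ in Chebyshev polynomials of the second kind, $p=\sum_{j\le m}b_jU_j$. Orthogonality with weight $\sqrt{1-x^2}\le1$ gives $\int_{-1}^1p^2\ge\frac\pi2\sum b_j^2$. Also $\|U_j\|_{E_\rho}\le\rho^j/(1-\rho^{-2})$. Hence
$$\|p\|_{E_\rho}\le C_2\,\rho^m\Big(\int_{-1}^1p^2\Big)^{1/2}.$$
If $p=T_m+(\text{lower degree})$, then $b_m\ge1/2$, so $\int_{-1}^1p^2\ge\pi/8$.

Let $D$ be the largest integer with $C_2\delta\rho^D\le1/2$, so that $D=a/\beta+O(1)$. For $m<D$, put
$$\nu=\frac{\beta(D-m)}{2\sqrt{2\rho}},\qquad q_\tau(z)=\left(\frac{\sin(\nu\sqrt{\tau-z})}{\nu\sqrt{\tau-z}}\right)^2 .$$
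The function $q_\tau$ is entire, real on the real axis, and equal to one at $\tau$. The inequality $|\sin w/w|\le e^{|w|}$ gives $\|q_\tau\|_{E_\rho}\le\rho^{D-m}$. Furthermore,
$$\int_{\tau_k}^1q_\tau(\tau_k)^2\,d\tau\le\int_0^\infty\min\{1,(\nu^2y)^{-2}\}\,dy=\frac2{\nu^2}.$$
Apply (8) to $f=pq_\tau$ and integrate over $\tau\in[-1,1]$. This gives
$$\int_{-1}^1p^2\le2(C_2\delta\rho^D)^2\int_{-1}^1p^2+\frac{2\kappa^2}{\nu^2}\sum_kp(\tau_k)^2 .$$
The first term on the right is at most half of the left side. Thus the hypothesis of Lemma A.1(c) holds with $\omega_m=c_1(D-m)^2/\kappa^2$ for a constant $c_1>0$.

**Step 3: comparison.** The factor $\kappa^2$ cancels in $\omega_m/\lambda$, so
$$\mathcal I\ge2\log D!+2aD-\beta D^2-O(D)=\frac{a^2+2a\log a}{\beta}-O(a).$$
Put $S=\sqrt{\beta\gamma K}$. Together with (9), this yields $a^2+2a\log a-O(a)\le S^2$. Since $\log^2a=O(a)$, we conclude that
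$$a+\log a\le S+O(1).$$

If $a\ge S/2$, it follows that $a\le S-\log S+O(1)$. The same inequality holds when $a<S/2$ or $a\le a_0$, because $S-\log S\ge S/2$. In every case, $\delta\ge c_2Se^{-S}$. ∎

### A.5. Proof of Theorem 3.4

Theorem 3.2 gives the required upper bound on $\delta^*_{K,N}$. For the remaining claims, we may increase $\delta$ if necessary, so it suffices to consider accurate forecasters with $a=\log(1/\delta)\asymp\sqrt K$. Then $a^2/N\to0$.

Use the nodes and the value of $\lambda$ from Lemma A.3. Let $n(\zeta)$, $G_\zeta$ and $\mathcal I(\zeta)$ be the number, Gram matrix and log-determinant (as in Lemma A.1) of the nodes in $[-1,\zeta]$. Constants may now depend on any fixed parameter.

We use the following consequence of Markov's inequality. If $\deg p\le d$ and every point of an interval $J$ is within distance $h$ of a set $X\subset J$, then
$$\sup_X|p|\ge\big(1-2d^2h/|J|\big)\max_J|p|. \tag{10}$$

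**Step 1: the contribution of one evaluation.** Fix $\zeta>-1$ and let $\tau_k>\zeta$. Suppose that $\lambda|g|_\rho^2+\sum_{j<k}g(\tau_j)^2\le1$. Then $|g|\le\kappa$ at all points of $\mathbb T_N$ before $\tau_k$. At skipped points this is Lemma A.3, and at evaluated points $|g|\le1$.

Since $|g|_\rho=O(e^a)$, the Chebyshev truncation of $g$ of degree $\lceil2a/\beta\rceil$ differs from $g$ by $O(e^{-a})$ on $[-1,1]$. Apply (10) to this truncation on $[-1,\tau_k]$, with $h=2/N$. We obtain $|g(\tau_k)|\le\kappa+o(1)$, uniformly in $g$ and $k$. By (7) and Lemma A.1(a), for fixed $-1<\zeta\le\zeta'\le1$,
$$\mathcal I(\zeta')-\mathcal I(\zeta)\le(\gamma+o(1))\big(n(\zeta')-n(\zeta)\big). \tag{11}$$

**Step 2: a conformal change of time.** The hyperbolic distance between $\pm1$ in $E_R$ decreases continuously from $\infty$ to $0$ as $R$ increases. Choose $R$ so that it equals the distance between $-1$ and $\zeta$ in $E_\rho$. Compose the real-symmetric Riemann maps of the two ellipses with a real automorphism of the disc. This gives a conformal bijection $\chi:E_R\to E_\rho$ that is real on the real axis and maps $[-1,1]$ onto $[-1,\zeta]$.

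By conformal invariance, $\log R=\beta(\zeta)$. Comparing $E_\rho$ with inscribed and circumscribed ellipses that have foci $-1$ and $\zeta$ shows that $\beta(\zeta)=\log\frac1{1+\zeta}+O(1)$ as $\zeta\to-1$.

For $\tau_k\le\zeta$, put $\tau_k'=\chi^{-1}(\tau_k)$. Let $G^{(r)}$ be the Gram matrix of these points with $r$ in place of $\rho$. Then
$$v^\top G^{(r)}v=\sup_{|g|_r\le1}\Big(\sum_kv_kg(\tau_k')\Big)^2,$$
and the analogous formula holds for $G_\zeta$. By (6), composition with $\chi$ is bounded from $H_\rho$ to $H_r$ when $1<r<R$. Likewise, composition with $\chi^{-1}$ is bounded from $H_r$ to $H_\rho$ when $r>R$. Hence
$$G_\zeta\preceq CG^{(r)}\quad(1<r<R),\qquad G_\zeta\succeq cG^{(r)}\quad(r>R). \tag{12}$$

**Step 3: the determinant of a prefix.** For $r<R$, (12) and Lemma A.1(b) give $\mathcal I(\zeta)\le(1+o(1))a^2/\log r$.

For $r>R$, put $D=\lfloor a/\log r\rfloor$ and let $\deg p<D$. Bernstein's inequality gives
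$$\delta\,\|p\circ\chi^{-1}\|_{E_\rho}\le\delta R^D\|p\|_\infty=o(1)\,\|p\|_\infty .$$
Apply (8) to $p\circ\chi^{-1}$. At every point of $\chi^{-1}(\mathbb T_N\cap[-1,\zeta])$ we obtain
$$p^2\le o(1)\|p\|_\infty^2+\kappa^2\sum_kp(\tau_k')^2,$$
where the inequality is trivial at evaluated points. These points have mesh $O(1/N)$ in $[-1,1]$, so (10) gives $\sum_kp(\tau_k')^2\ge c\|p\|_\infty^2$.

Every $p=T_m+(\text{lower degree})$ has $\|p\|_\infty\ge1$. Thus (12) and Lemma A.1(c) give
$$\mathcal I(\zeta)\ge2aD-D^2\log r-O(D)=(1+o(1))\,a^2/\log r .$$
Letting $r\to R$ from both sides, we conclude that
$$\mathcal I(\zeta)\sim a^2/\beta(\zeta). \tag{13}$$

**Step 4: counting evaluations.** Take $\zeta'=1$ in (11), use (13), and then let $\zeta\downarrow-1$. This gives $a^2\le(1+o(1))\beta\gamma K$, which proves the first claim.

If $a^2\sim\beta\gamma K$, then (11) and (13) give
$$\liminf\frac{n(\zeta')-n(\zeta)}K\ge\frac\beta{\beta(\zeta')}-\frac\beta{\beta(\zeta)} .$$
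Letting $\zeta\downarrow-1$ shows that $\liminf n(\zeta')/K\ge\beta/\beta(\zeta')$. Taking instead $\zeta'=1$ and using $n(1)\le K$ shows that $\limsup n(\zeta)/K\le\beta/\beta(\zeta)$. ∎

### A.6. Proof of Theorem 3.5

Use the coordinate $s=\operatorname{artanh}\varphi(\tau)+\Lambda/2\in[0,\Lambda]$. The pseudohyperbolic distance between two times is then $\tanh|s-s'|$. For nodes $s_k$, put
$$Q(y)=\log\coth y,\qquad V(s)=\sum_{s_k<s}Q(s-s_k).$$
As in classical optimal recovery [6], the Schwarz lemma shows that every $f\in\mathcal F$ vanishing at the nodes before $\tau$ satisfies
$$|f(\tau)|\le e^{-V(s)}\|f\|_{E_\rho}. \tag{14}$$
Equality holds for the Blaschke product with these zeros, composed with $\varphi$.

We use the following result [15, Ch. 5, Theorem 5.4]. If a scalar kernel $Q$ is locally integrable, completely monotone and unbounded at $0$, then some locally integrable, completely monotone function $w$ satisfies
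$$\int_0^sQ(s-y)\,w(y)\,dy=1\qquad(s>0). \tag{15}$$
This applies to our kernel, since $Q(y)=2\sum_{j\text{ odd}}e^{-2jy}/j$. In particular, $w$ is positive and nonincreasing. Termwise integration gives
$$p\int_0^\infty e^{-py}Q(y)\,dy=\sum_{j\ge0}\Big(\frac1{j+1/2}-\frac1{j+1/2+p/4}\Big).$$
Hence $W(s)=\int_0^sw$ is the function in (4).

**Lower bound.** Suppose the error is at most $\delta B$, and take the nodes chosen on zero data. Up to time $s$, the forecaster cannot distinguish the two functions $\pm B$ times the Blaschke product in (14). Therefore $V(s)\ge\log(1/\delta)$ at every skipped $s$. By (15),
$$W(\Lambda)\log(1/\delta)\le\int_0^\Lambda V(s)\,w(\Lambda-s)\,ds=\#\{k:s_k<\Lambda\}\le K .$$

**Upper bound.** Put $a=K/W(\Lambda)$ and define the schedule by $aW(s_k)=k-1$ for $1\le k\le K$. The number of nodes before $s\in[0,\Lambda]$ is $\lceil aW(s)\rceil$. Extend $W$ by zero to negative arguments. For $s>0$, Fubini's theorem and (15) give
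$$V(s)=\int_0^\infty\big(\lceil aW(s)\rceil-\lceil aW(s-y)\rceil\big)|Q'(y)|\,dy,$$
$$a=\int_0^\infty\big(aW(s)-aW(s-y)\big)|Q'(y)|\,dy .$$
Here $|Q'(y)|=2/\sinh2y\le1/y$. We bound the second integral minus the first on three ranges.

- For $y\ge s$, the contribution is nonpositive.
- For $s/(2K)\le y<s$, it is at most $\int_{s/(2K)}^sdy/y=\log(2K)$.
- For $y<s/(2K)$, the first integrand is nonnegative and $W(s)-W(s-y)\le y\,w(s/2)$. The contribution is at most $a\,s\,w(s/2)/(2K)\le aW(s/2)/K\le1$.

Thus $e^{-V(s)}\le2eKe^{-a}$.

As $\lambda\downarrow0$, the fit (3) becomes the interpolant of least $H_\rho$ norm. Its residual $g$ vanishes at the cached nodes and satisfies $|g|_\rho\le|f|_\rho\le2B$. Such a $g$ is an $H_\rho$-limit of polynomials that vanish at those nodes: truncate $g$ and subtract the Lagrange interpolant of the truncation. Applying Lemma A.2 and (14) to these polynomials gives
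$$|g(\tau)|\le2C_0B\,e^{-V(s)}\le4eC_0\,BK\,e^{-K/W(\Lambda)} .\qquad∎$$

### A.7. Proof of Theorem 3.6

Let $d_j=\|\hat x_j-x_j\|$. Set $\iota_j=1$ at evaluation steps and $\iota_j=0$ at all other steps, and put $P_j=\sum_{i<j}\iota_id_i^2$.

At an evaluation step, the feature differs from its reference value by at most $Ld_j$. At a skipped step, apply Theorem 3.2 to each channel and sum the squares. The feature error there is at most $\delta_KB+\kappa L\sqrt{P_j}$. In both cases,
$$d_{j+1}\le d_j+N^{-1}\big(\delta_KB+2Ld_j+\kappa L\sqrt{P_j}\big).$$

For $q>0$, define $Y_j=(d_j^2+P_j/q)^{1/2}$. Since $P_{j+1}=P_j+\iota_jd_j^2$, the triangle inequality gives
$$Y_{j+1}\le\Big(1+\frac{\iota_j}{2q}+\frac{2L+\kappa L\sqrt q}{N}\Big)Y_j+\frac{\delta_KB}N .$$
We have $Y_0=0$ and $\sum_j\iota_j\le K$, so
$$d_N\le Y_N\le\delta_KB\,\exp\Big(\frac K{2q}+2L+\kappa L\sqrt q\Big).$$
Choosing $q=(K/(\kappa L))^{2/3}$ completes the proof. ∎
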